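# LOCAL ITERATION THRESHOLDS FOR NON-STATIONARY MULTISPLITTING AOR METHODS BEYOND THE BOUND 2/(1+ρ)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synchronous and asynchronous non-stationary multisplitting AOR methods are considered for an H–matrix $A=D-B$ and splittings with $|B|=|L_j|+|V_j|$. They are known to converge for $0\le\mu\le\omega<2/(1+\rho)$, $\omega\ne0$, where $\rho=\rho(|D|^{-1}|B|)$. We keep $0\le\mu<2/(1+\rho)$ and allow every $\omega>0$ for which the local AOR iterations converge, provided that each processor performs at least $q_0$ local iterations per step. The threshold $q_0$ is explicit and can be taken to be zero in the known range. It depends on two stability constants of the local iterations in a weighted maximum norm, and on a bound $\sigma<1$ for the Jacobi matrix in that norm. For fixed $\omega$ and fixed stability constants it is $O(\log(1/(1-\sigma)))$, and this order cannot be lowered. For the five-point Laplacian with mesh width $h$, red-black splittings and $\mu=1$, every fixed $0<\omega<2$ is admissible with $O(\log(1/h))$ local iterations. No logarithmic threshold exists in general for fixed $1<\mu<2$. The absolute constants are large, so the results describe orders of growth.

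**Key words.** non-stationary multisplitting methods, AOR method, H–matrices, overrelaxation, asynchronous algorithms, maximum norm.

## 1. Introduction

We consider the parallel solution of a linear system

$$Ax=b,\tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is an H–matrix, by the multisplitting technique of O'Leary and White [14]. Write

$$A=D-B=D-L_j-V_j,\qquad j=1,\dots,r,$$

where $D=\operatorname{diag}(A)$ and each $L_j$ is strictly lower triangular. Processor $j$ is given the operator of the accelerated overrelaxation (AOR) method [10],

$$P_jx=(D-\mu L_j)^{-1}\{[(1-\omega)D+(\omega-\mu)L_j+\omega V_j]x+\omega b\}.\tag{1.2}$$

At the $l$th global step it applies $P_j$ a number $q(l,j)$ of times. The results are then combined by diagonal weighting matrices.

The case $q(l,j)=1$ was analyzed by Frommer and Mayer [8] for $\mu=\omega$ and by Wang [17]. Variable numbers of local iterations go back to Bru, Elsner and Neumann [4], and were treated for H–matrices in [11]. Fuster, Migallón and Penadés [9, Theorems 4.1 and 4.2] assumed that

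$$|B|=|L_j|+|V_j|,\qquad j=1,\dots,r,\tag{1.3}$$

and proved synchronous and asynchronous convergence for all $q(l,j)\ge1$ when

$$0\le\mu\le\omega<\frac2{1+\rho},\qquad\omega\neq0,\qquad\rho=\rho(|D|^{-1}|B|).\tag{1.4}$$

Variants with more sweeps or more parameters can be found in [1], [18] and [19].

For the five-point Laplacian with mesh width $h$, condition (1.4) gives only $\omega<1+O(h^2)$. Arguments that use only the moduli of the entries cannot remove this restriction in general. Indeed, for $\mu=0$ and the matrix $|D|+|B|$, the local iteration matrix has the eigenvalue $1-\omega(1+\rho)$.

It is also known that convergent local iterations give a convergent parallel method once they are repeated sufficiently often; see [5], [6] and [12] for results of this type. The question is how often. An estimate $C\lambda^q$, with $C\ge2$, for the norm of the $q$th power of a local iteration matrix gives a contraction only when $q>\ln2/|\ln\lambda|$. For the Laplacian with fixed parameters, this number is at least of order $h^{-2}$.

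We show that the dependence on the distance from singularity is only logarithmic, as long as $\mu$ stays in the range given by (1.4) and the local iterations are uniformly stable in the sense of Section 3. The resulting theorems contain those of [9]. They apply to every $\omega>0$ for which the local iterations converge, which is a necessary condition if the weights are arbitrary. As far as we know, no logarithmic threshold was previously available for these methods.

Section 2 contains the main tool, an estimate for powers of a matrix in the maximum norm. The algorithms are described in Section 3 and their convergence is proved in Section 4. Section 5 treats the Laplace problem and shows that neither the logarithm nor the restriction on $\mu$ can be removed.

## 2. Preliminaries

Inequalities and absolute values of vectors and matrices are understood entrywise, and $\mathbf 1$ is the vector of ones. For $z>0$ we put $\|x\|_z=\max_i|x_i|/z_i$ and use the same symbol for the induced matrix norm. The subscript is omitted when $z=\mathbf 1$.

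Recall that $A$ is an H–matrix if and only if $D$ is nonsingular and $\rho<1$; see [16]. In this case there are $z>0$ and $\sigma<1$ with

$$|D|^{-1}|B|z\le\sigma z.\tag{2.1}$$

Any $\sigma\in(\rho,1)$ can be used, with $z=(\sigma I-|D|^{-1}|B|)^{-1}\mathbf 1\ge\mathbf 1$. If $A$ is irreducible, one can also take $\sigma=\rho$ and a Perron vector.

For a polynomial $p$ in two variables we write

$$p(1+u,1+v)=\sum_\alpha p_\alpha u^{\alpha_1}v^{\alpha_2},\qquad|\alpha|=\alpha_1+\alpha_2 .$$

The link between nonnegative Taylor coefficients and positivity or contractivity is classical for functions of one matrix; see Bolley and Crouzeix [2] and Spijker [15]. The first lemma is a version for two nearby matrices. Its proof separates their common part, as in a coupling of Markov chains.

**Lemma 2.1.** *Let $X,Y$ be commuting real matrices with $\|X\|\le1$, $\|Y\|\le1$ and $\|X-Y\|\le\varepsilon$. If $p$ is a real homogeneous polynomial, then*

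$$\|p(X,Y)\|\le p(1,1)+2\sum_{p_\alpha<0}|p_\alpha|\,\varepsilon^{|\alpha|}.$$

*Proof.* Define $Z_0$ entrywise. Where the entries of $X$ and $Y$ have the same sign, take the one of smaller modulus, and elsewhere take zero. Put $Z_1=X-Z_0$ and $Z_2=Y-Z_0$. Then

$$|X|=|Z_0|+|Z_1|,\qquad|Y|=|Z_0|+|Z_2|,\qquad|X-Y|=|Z_1|+|Z_2|.$$

Let $s$ be the entrywise maximum of $|Z_1|\mathbf 1$ and $|Z_2|\mathbf 1$. Then $s\le\varepsilon\mathbf 1$ and $|Z_0|\mathbf 1\le\mathbf 1-s$. By increasing diagonal entries we obtain matrices $\hat Z_i\ge|Z_i|$ with

$$\hat Z_0\mathbf 1=\mathbf 1-s,\qquad\hat Z_1\mathbf 1=\hat Z_2\mathbf 1=s.$$

Let $N$ be the degree of $p$. For a word $W\in\{0,1,2\}^N$, let $Z_W$ and $\hat Z_W$ be the corresponding products. Say that $W$ has type $\alpha$ if it contains $\alpha_1$ ones and $\alpha_2$ twos. Let $\pi_W$ be $p_\alpha$ divided by the number of words of that type. We claim that

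$$\sum_W\pi_WZ_W=p(X,Y),\qquad\sum_W\pi_W\hat Z_W\mathbf 1=p(1,1)\mathbf 1.\tag{2.2}$$

Both identities are linear in $p$. It therefore suffices to check them for the polynomials $(ax+cy)^N$, which span the homogeneous polynomials of degree $N$. For these, $\pi_W=(a+c)^{N-|\alpha|}a^{\alpha_1}c^{\alpha_2}$, and the two sums are

$$((a+c)Z_0+aZ_1+cZ_2)^N=(aX+cY)^N,$$

$$((a+c)\hat Z_0+a\hat Z_1+c\hat Z_2)^N\mathbf 1=(a+c)^N\mathbf 1.$$

This proves (2.2). Consequently

$$|p(X,Y)|\mathbf 1\le\sum_W|\pi_W|\hat Z_W\mathbf 1=p(1,1)\mathbf 1+2\sum_{\pi_W<0}|\pi_W|\hat Z_W\mathbf 1.$$

Finally, $\|\hat Z_W\|\le\varepsilon^{|\alpha|}$ for a word of type $\alpha$. □

Next we approximate $(1-g)^q$ by a polynomial to which Lemma 2.1 can be applied. We use the fact that a high power of a suitable function has positive Taylor coefficients of low order; see [7] for this phenomenon in one variable. Fix

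$$\eta=\frac1{600},\qquad\varepsilon_0=\frac{\eta}{4e^4},\qquad c_0=\frac6\eta\Big(\frac{36}{\varepsilon_0}\Big)^2 .$$

**Lemma 2.2.** *Let $\tau\ge5$, and let $N$ and $q=N\tau^2$ be positive integers. There is a real homogeneous polynomial $p$ of degree $N$ with the following properties.*

*(a) $p(1,1)=1$ and $\sum_{p_\alpha<0}|p_\alpha|\varepsilon_0^{|\alpha|}\le2e^{-\eta N}$.*

*(b) Put $\psi(g)=(1-g)^q-p\big(e^{-(\tau^2-\tau)g},e^{-(\tau^2+\tau)g}\big)$. If $\delta>0$ and $g\in\mathbb C$ satisfy $|1-g|+\delta|g|\le1+\tau^{-2}$, then*

$$|\psi(g)|\le3\Big(\frac{96}{\delta\tau}\Big)^N.$$

*Proof.* For complex $|u|,|v|\le1/4$, put $s=\frac12[\ln(1+u)-\ln(1+v)]$ and

$$\varphi(u,v)=\tfrac12\ln(1+u)+\tfrac12\ln(1+v)+\tau^2\big[\ln(1-s/\tau)+s/\tau\big].$$

We have $|s|\le\ln(4/3)$, and the last term has modulus at most $|s|^2$. Hence $|\varphi|\le1/2$. Moreover, $\varphi$ has real Taylor coefficients and equals $(u+v)/2$ up to terms of degree at least two.

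Write $e^{N\varphi(0,v)}=\sum_ka_kv^k$. The Schwarz lemma gives $|\varphi(0,v)|\le2|v|$, so Cauchy's inequality yields

$$|a_k|\le e^{2Nt}t^{-k},\qquad0<t\le1/4.\tag{2.3}$$

Define

$$p(x,y)=\sum_{k=0}^Na_kx^{N-k}(y-x)^k.$$

Then $p(1,1)=a_0=1$. Near the origin,

$$e^{N\varphi(u,v)}=(1+u)^Ne^{N\varphi(0,(v-u)/(1+u))}=\sum_{k\ge0}a_k(1+u)^{N-k}(v-u)^k.$$

Thus the $p_\alpha$ with $|\alpha|\le N$ are the Taylor coefficients of $e^{N\varphi}$.

(a) Put $d_\alpha=(2/N)^{|\alpha|}\,\partial^\alpha e^{N\varphi}(0,0)$. For $i=1,2$, write

$$2\partial_i\varphi=1+\sum_{\gamma\ne0}\varphi_{i,\gamma}u^{\gamma_1}v^{\gamma_2}.$$

Cauchy's inequality gives $|\varphi_{i,\gamma}|\le(|\gamma|+1)4^{|\gamma|+1}$. Let $e_i$ be the $i$th unit multi-index. Leibniz's rule, applied to $\partial_ie^{N\varphi}=N(\partial_i\varphi)e^{N\varphi}$, gives

$$d_{\alpha+e_i}=d_\alpha+\sum_{0\ne\gamma\le\alpha}\frac{\alpha!}{(\alpha-\gamma)!}\Big(\frac2N\Big)^{|\gamma|}\varphi_{i,\gamma}\,d_{\alpha-\gamma}.\tag{2.4}$$

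We show by induction on $|\alpha|$ that $d_{\alpha+e_i}\ge d_\alpha/2>0$ for $|\alpha|\le\eta N$. For $\alpha=0$ we have $d_0=d_{e_i}=1$. In general, the induction hypothesis gives $0<d_{\alpha-\gamma}\le2^{|\gamma|}d_\alpha$. There are $k+1$ multi-indices with $|\gamma|=k$, and $\alpha!/(\alpha-\gamma)!\le(\eta N)^k$ for each of them. Hence the sum in (2.4) has modulus at most

$$4d_\alpha\sum_{k\ge1}(k+1)^2(16\eta)^k\le4d_\alpha\sum_{k\ge1}(64\eta)^k<\frac{d_\alpha}2 .$$

This completes the induction. In particular, $p_\alpha<0$ implies $|\alpha|>\eta N$.

By (2.3) with $t=\eta$,

$$\sum_\alpha|p_\alpha|(\eta/4)^{|\alpha|}\le\sum_{k=0}^N|a_k|(1+\eta/4)^N(\eta/2)^k\le2e^{3\eta N}.$$

Since $\varepsilon_0=e^{-4}\eta/4$, assertion (a) follows.

(b) Put $x=e^{-(\tau^2-\tau)g}$, $v=e^{-2\tau g}-1$ and $t=24\tau|g|$, so that

$$\psi(g)=(1-g)^q-x^N\sum_{k=0}^Na_kv^k.$$

The hypothesis implies $\operatorname{Re}g\ge\delta|g|-\tau^{-2}$. Therefore

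$$\max\{|1-g|^q,|x|^N\}\le e^{N-\delta q|g|/2},\qquad|v|\le2\tau|g|e^{2/\tau}\le t/8 .$$

From (2.3) we have $|a_k|\le2^N4^k$, and so $|a_kv^k|\le2^N(t/2)^k$.

If $t\le1$, then $\varphi(0,v)=(\tau^2-\tau)g+\tau^2\ln(1-g)$, that is, $x^Ne^{N\varphi(0,v)}=(1-g)^q$. In this case

$$|\psi(g)|\le|x|^N\sum_{k>N}|a_kv^k|\le|x|^N(2t)^N.$$

If $t>1$, then $|\psi(g)|\le|1-g|^q+2|x|^N(2t)^N$. In both cases

$$|\psi(g)|\le3\big(2e\,t\,e^{-\delta\tau t/48}\big)^N.$$

Maximizing over $t\ge0$ gives (b). □

**Theorem 2.3.** *Let $G$ be a real square matrix, $0<\delta\le1$ and $\Gamma>1$. Assume that*

$$\|(I-wG)^k\|\le\Gamma\qquad\text{for all }k\ge0\text{ and all }w\in\mathbb C\text{ with }|w-1|\le\delta.\tag{2.5}$$

*Put $\kappa=c_0(\lceil\ln\Gamma\rceil/\delta)^2$. Let $0<\beta\le1/\kappa$ be such that $\|e^{-tG}\|\le e^{-\beta t}$ for all $t\ge0$. Then*

$$\|(I-G)^q\|\le(1-\beta)^{q-1}\qquad\text{for all integers }q\ge\kappa\ln(\Gamma/\beta).$$

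*Proof.* Let $R=\lceil\ln\Gamma\rceil/\delta\ge1$ and $\tau_0=36R/\varepsilon_0$, so that $\kappa=6\tau_0^2/\eta$. Put $N=\lfloor q/\tau_0^2\rfloor$ and $\tau=\sqrt{q/N}$. Then

$$\tau_0^2\le\tau^2\le2\tau_0^2,\qquad\eta N\ge3\ln(\Gamma/\beta),\qquad\frac\beta{1-\beta}\le\frac1{4\tau^2},\qquad\delta\tau\ge96e.\tag{2.6}$$

Let $\tilde G=(G-\beta I)/(1-\beta)$. Then $I-G=(1-\beta)(I-\tilde G)$, and $\|e^{-t\tilde G}\|\le1$ for $t\ge0$. With $p$ and $\psi$ from Lemma 2.2,

$$(I-\tilde G)^q=p(X,Y)+\psi(\tilde G),\qquad X=e^{-(\tau^2-\tau)\tilde G},\quad Y=e^{-(\tau^2+\tau)\tilde G}.$$

We estimate the two terms separately.

(i) Since $e^{-twG}=e^{-t}\sum_kt^k(I-wG)^k/k!$, condition (2.5) gives $\|e^{-\zeta G}\|\le\Gamma$ for $|\arg\zeta|\le\delta$. On the positive axis this norm is at most one. The three lines theorem, in the variable $\ln\zeta$, now gives

$$\|e^{-\zeta G}\|\le\Gamma^{|\arg\zeta|/\delta}\le e,\qquad|\arg\zeta|\le1/R.$$

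Let $0<t\le2\tau^2$. By (2.6), $\|e^{-\zeta\tilde G}\|\le e^2$ on the disc $|\zeta-t|\le t\sin(1/R)$. Since $\sin(1/R)\ge(\sin1)/R$, Cauchy's inequality gives $\|\tilde Ge^{-t\tilde G}\|\le9R/t$. Integrating over $[\tau^2-\tau,\tau^2+\tau]$, we obtain

$$\|X-Y\|\le36R/\tau\le\varepsilon_0.$$

Lemmas 2.1 and 2.2(a) then yield $\|p(X,Y)\|\le1+4e^{-\eta N}$.

(ii) For $\zeta\in\mathbb C$, the maximum of $|1-w\zeta|$ over $|w-1|\le\delta$ is $|1-\zeta|+\delta|\zeta|$. By (2.5), the spectrum of $G$ therefore lies in the interior of

$$\Omega=\{\zeta:\ |1-\zeta|+\delta|\zeta|\le1+\beta\}.$$

This set is convex and lies in a disc of radius two, so its boundary has length at most $4\pi$.

For $\zeta\in\partial\Omega$, choose $w$ with $|w-1|\le\delta$ and $|1-w\zeta|=1+\beta$. The identity $w(G-\zeta I)=(1-w\zeta)I-(I-wG)$ and a Neumann series give

$$\|(\zeta I-G)^{-1}\|\le2\Gamma/\beta.$$

Moreover, $g=(\zeta-\beta)/(1-\beta)$ satisfies

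$$|1-g|+\delta|g|\le\frac{1+2\beta}{1-\beta}\le1+\tau^{-2}.$$

So $|\psi(g)|\le3e^{-N}$ by Lemma 2.2(b) and (2.6). Cauchy's integral formula on $\partial\Omega$ gives $\|\psi(\tilde G)\|\le12\Gamma\beta^{-1}e^{-N}$.

Combining (i), (ii) and (2.6), we get

$$\|(I-\tilde G)^q\|\le1+16\Gamma\beta^{-1}e^{-\eta N}\le1+16\beta^2\le(1-\beta)^{-1}.$$

Multiplication by $(1-\beta)^q$ completes the proof. □

## 3. Non-stationary methods

Let $E_1,\dots,E_r$ be arbitrary nonnegative diagonal matrices whose sum is $I$. We use the three schemes of [9]. The synchronous one is

$$x^{(l+1)}=\sum_{j=1}^rE_jP_j^{q(l,j)}x^{(l)},\qquad l=0,1,2,\dots.\tag{3.1}$$

In the asynchronous schemes, $j_l$ is the processor that reads $x^{(l)}$, and $r_l$ is the least positive integer with $j_{l+r_l}=j_l$. The sequence $\{j_l\}$ is assumed to be *regulated* [4]: for some $m$, any $m$ consecutive terms contain all of $1,\dots,r$. The schemes are

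$$x^{(l+r_l)}=(I-E_{j_l})x^{(l+r_l-1)}+E_{j_l}P_{j_l}^{q(l,j_l)}x^{(l)}\tag{3.2}$$

and

$$x^{(l+r_l)}=(I-E_{j_l})x^{(l+r_l-1)}+E_{j_l}\sum_{j=1}^rE_jP_j^{q(l,j)}x^{(l)}.\tag{3.3}$$

The finitely many iterates whose indices are not of the form $l+r_l$ are starting vectors.

For fixed $\mu$ and complex $w$, put

$$J_j(w)=I-w(D-\mu L_j)^{-1}A=(1-w)I+wK_j,$$

where

$$K_j=(D-\mu L_j)^{-1}[(1-\mu)L_j+V_j].$$

The linear part of $P_j$ is $J_j=J_j(\omega)$.

Given $z>0$ and $\omega>0$, we call $(\delta,\Gamma)$ a *stability pair* if $0<\delta\le1$, $\Gamma\ge1$ and

$$\|J_j(w)^k\|_z\le\Gamma\qquad\text{for }|w-\omega|\le\delta\omega,\quad k\ge0,\quad j=1,\dots,r.\tag{3.4}$$

This is a quantitative form of Ritt's resolvent condition; see [13]. It involves neither the weights nor the numbers $q(l,j)$, and it requires no rate of decay.

A stability pair exists whenever $\rho(J_j)<1$ for all $j$. Indeed, $\rho(J_j(w))<1$ then holds on a closed disc about $\omega$, and Cauchy's formula on the unit circle bounds the powers uniformly on that disc.

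## 4. Convergence

Let $\xi$ be the solution of (1.1) and $\epsilon^{(l)}=x^{(l)}-\xi$. Since $P_j\xi=\xi$, the errors of (3.1) satisfy

$$\epsilon^{(l+1)}=H^{(l)}\epsilon^{(l)},\qquad H^{(l)}=\sum_{j=1}^rE_jJ_j^{q(l,j)}.$$

Each row of $H^{(l)}$ is a convex combination of the corresponding rows of the matrices $J_j^{q(l,j)}$. Hence

$$\|H^{(l)}\|_z\le\max_j\|J_j^{q(l,j)}\|_z.\tag{4.1}$$

**Theorem 4.1.** *Let $A$ be an H–matrix, let the splittings satisfy (1.3), and let $z>0$ and $\sigma<1$ satisfy (2.1). Assume that*

$$0\le\mu\le\frac2{1+\sigma},\qquad\omega>0,\qquad\rho(J_j)<1,\quad j=1,\dots,r,$$

*and let $(\delta,\Gamma)$ be any stability pair. If $\Gamma=1$, put $q_0=0$. If $\Gamma>1$, put*

$$\kappa=c_0\Big(\frac{\lceil\ln\Gamma\rceil}\delta\Big)^2,\qquad\beta=\min\{\omega(1-\sigma),1/\kappa\},\qquad q_0=\kappa\ln\frac\Gamma\beta .$$

*If $q(l,j)\ge\max\{1,q_0\}$ for all $l$ and $j$, then (3.1) converges to $\xi$ for every initial vector. For $\Gamma>1$ one has, in addition,*

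$$\|H^{(l)}\|_z\le(1-\beta)^{\min_jq(l,j)-1}.\tag{4.2}$$

*Proof.* The condition on $\mu$ gives $|1-\mu|+\sigma\mu\le1$. By (1.3) and (2.1),

$$(|1-\mu||L_j|+|V_j|)z\le(|B|-\sigma\mu|L_j|)z\le\sigma(|D|-\mu|L_j|)z.$$

A finite Neumann series shows that $|(D-\mu L_j)^{-1}|\le(|D|-\mu|L_j|)^{-1}$. Therefore $|K_j|z\le\sigma z$, and

$$\|K_j\|_z\le\sigma,\qquad\|J_j(w)\|_z\le|1-w|+|w|\sigma.\tag{4.3}$$

We distinguish two cases.

(i) $\Gamma=1$. The function $w\mapsto\|J_j(w)\|_z$ is convex on the real line. It is less than one for small $w>0$ by (4.3), and at most one at $w=(1+\delta)\omega$ by (3.4). Hence $\|J_j\|_z<1$.

(ii) $\Gamma>1$. Let $G=\omega(I-K_j)$. Then $I-wG=J_j(w\omega)$, and (4.3) gives

$$\|e^{-tG}\|_z\le e^{-\omega t}e^{\omega\sigma t}\le e^{-\beta t},\qquad t\ge0.$$

After a similarity transformation by $\operatorname{diag}(z)$, Theorem 2.3 applies and yields

$$\|J_j^q\|_z\le(1-\beta)^{q-1},\qquad q\ge q_0.$$

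Together with (4.1) this proves (4.2). Note that $q_0>2$ in this case.

In both cases there is $\lambda<1$ such that

$$\|J_j^{q(l,j)}\|_z\le\lambda,\qquad\|H^{(l)}\|_z\le\lambda\qquad\text{for all }l,j.\tag{4.4}$$

Thus $\epsilon^{(l)}\to0$. □

Since (4.4) holds in a weighted maximum norm, the usual argument for asynchronous iterations applies; compare [4] and [11]. We include it for completeness.

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, including the lower bound on $q(l,j)$, the schemes (3.2) and (3.3) converge to $\xi$ for every regulated sequence and all starting vectors.*

*Proof.* For $k\ge m$, both schemes give

$$\epsilon^{(k)}=(I-E_{j_k})\epsilon^{(k-1)}+E_{j_k}T_k\epsilon^{(l)}$$

for some $k-m\le l<k$, where $\|T_k\|_z\le\lambda$ by (4.4). By induction the errors are bounded. Let $M=\limsup_k\|\epsilon^{(k)}\|_z$ and $M'>M$. For every $i$ and all large $k$,

$$\frac{|\epsilon_i^{(k)}|}{z_i}-\lambda M'\le\big(1-(E_{j_k})_{ii}\big)\Big(\frac{|\epsilon_i^{(k-1)}|}{z_i}-\lambda M'\Big).$$

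Among any $m$ consecutive steps there is one with $(E_{j_k})_{ii}\ge1/r$. Hence the positive part of the left side tends to zero, and $M\le\lambda M'$. Letting $M'$ decrease to $M$ gives $M=0$. □

For symmetric matrices, a stability pair can be obtained from the energy norm.

**Corollary 4.3.** *Let $A$ be a symmetric H–matrix with positive diagonal, let (1.3) hold, and let $0\le\mu\le1$. Suppose that the matrices*

$$2D-\mu(L_j+L_j^T)-\bar\omega A,\qquad j=1,\dots,r,$$

*are positive semidefinite. Let $0<\omega<\bar\omega$ and $\theta=1-\omega/\bar\omega$. Then (3.1), (3.2) and (3.3) converge whenever*

$$q(l,j)\ge\frac{c_1}{\theta^2}\,\ln^3\frac{3n}{\theta(1-\rho)}\qquad\text{for all }l,j,$$

*where $c_1$ is a positive absolute constant.*

*Proof.* A diagonal scaling reduces the problem to $D=I$. The spectrum of $A$ then lies in $[1-\rho,2]$. Take $\sigma=(1+\rho)/2$ and $z=(\sigma I-|B|)^{-1}\mathbf 1$, so that $z\ge\mathbf 1$ and $\|z\|_2\le2\sqrt n/(1-\rho)$. If $\omega\le1$, then (4.4) follows from (4.3). So assume $\omega>1$.

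Let $v$ be a complex unit vector and $a=v^*(I-\mu L_j)v$. Since $|L_j|+|L_j|^T\le|B|$, we have $|a-1|\le1/2$, and hence $|a|\le2\operatorname{Re}a$. By hypothesis, $2\operatorname{Re}a\ge\bar\omega\,v^*Av$.

Put $\delta=\theta/3$. For $|w-\omega|\le\delta\omega$ we have $|\omega/w-1|\le\theta/2$, so

$$2\operatorname{Re}\frac aw\ge\frac{2(1-\theta)}\omega\operatorname{Re}a\ge v^*Av.$$

Thus $M+M^*-A$ is positive semidefinite for $M=(I-\mu L_j)/w$. It is positive definite for $w=\omega$, because $\omega<\bar\omega$. The identity

$$A-J_j(w)^*AJ_j(w)=(M^{-1}A)^*(M+M^*-A)(M^{-1}A)$$

now shows that $\rho(J_j)<1$ and $\|J_j(w)^k\|_2\le\sqrt{2/(1-\rho)}$.

Since $\|X\|_z\le\|z\|_2\|X\|_2$ for every matrix $X$, we can take $\Gamma=3\sqrt n\,(1-\rho)^{-3/2}$. With $\Lambda=\ln(3n/(\theta(1-\rho)))$, this gives $\kappa=O(\Lambda^2/\theta^2)$ and $\ln(\Gamma/\beta)=O(\Lambda)$, with absolute constants. Theorems 4.1 and 4.2 complete the proof. □

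**Remarks.**

1. Theorems 4.1 and 4.2 of [9] are contained in the case $\Gamma=1$. Given (1.4), choose $\sigma\in(\rho,1)$ with $\omega<2/(1+\sigma)$. By (4.3), $(\delta,1)$ is a stability pair for small $\delta$, so all $q(l,j)\ge1$ are allowed. The new content is the case $\Gamma>1$.

2. The condition $\rho(J_j)<1$ is necessary for convergence with all weights, as the choice $E_j=I$ shows.

3. Let $A$ be an irreducible M–matrix, $\mu=0$, $\sigma=\rho$ and $\omega(1-\rho)\le1/\kappa$. Then $J_jz=(1-\beta)z$. If all processors perform $q$ local iterations, then $\|H^{(l)}\|_z\ge(1-\beta)^q$. In this case (4.2) loses at most one local iteration.

4. For $\mu=0$, Corollary 4.3 holds with $\bar\omega=2/\lambda_{\max}(D^{-1}A)$ and covers the whole convergence interval of the JOR method. If every $L_j$ is the full strictly lower triangular part of $B$, then $L_j+L_j^T=D-A$, and one can take $\bar\omega=1+\mu/2$ for every ordering of the unknowns.

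5. The constant $c_0$ is about $10^{17}$ and has not been optimized. Thus $q_0$ gives an order of growth and is not a practical prescription.

## 5. Examples

We first consider the five-point discretization of Laplace's equation on the unit square, with Dirichlet boundary conditions and mesh width $h\le1/3$. The unknowns are numbered in red-black order, so that

$$D^{-1}B=\begin{pmatrix}O&F\\F^T&O\end{pmatrix}.$$

Each $L_j$ is the strictly lower triangular part of $B$. These splittings differ from the blockwise ones used in the experiments of [9].

**Theorem 5.1.** *For this problem, let $\mu=1$ and $0<\omega<2$. There is a positive constant $c(\omega)$, independent of $h$, $r$ and the weights, such that (3.1), (3.2) and (3.3) converge whenever $q(l,j)\ge c(\omega)\ln(1/h)$ for all $l,j$.*

*Proof.* Let $z$ be the grid function $1+s(1-s)$, where $s$ is the first coordinate. Then $\mathbf 1\le z\le\frac54\mathbf 1$ and $D^{-1}Bz\le z-\frac12h^2\mathbf 1$. So (2.1) holds with $\sigma=1-\frac25h^2$. We have

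$$J_j(w)=\begin{pmatrix}(1-w)I&wF\\O&T\end{pmatrix},\qquad T=(1-w)I+wF^TF,$$

and in particular $\rho(J_j)<1$. Choose $0<\delta\le1$ and $\gamma<1$, depending only on $\omega$, so that $|1-w|\le\gamma$ for $|w-\omega|\le\delta\omega$.

The upper right block of $J_j(w)^k$ is $w\sum_{i<k}(1-w)^iFT^{k-1-i}$. It therefore suffices to bound $\|T^k\|$ independently of $h$, $k$ and $w$. We use a standard Fourier argument; see [3].

The matrix $T^k$ is a diagonal block of $((1-w)I+w(D^{-1}B)^2)^k$. Extend grid functions to $\mathbb Z^2$ by odd reflection in the boundary. This shows that $\|T^k\|\le\sum_{\nu\in\mathbb Z^2}|f_{k,\nu}|$, where the $f_{k,\nu}$ are the Fourier coefficients of $f^k$ and

$$f=1-w\chi,\qquad\chi(t_1,t_2)=1-\tfrac14(\cos t_1+\cos t_2)^2 .$$

Let $d$ be the distance on the torus to $\{(0,0),(\pi,\pi)\}$. Then $|f|\le1-(1-\gamma)\chi\le e^{-cd^2}$ and $|\nabla f|\le Cd$. Here and below, $c$ and $C$ are positive constants depending only on $\omega$. For $k\ge1$ it follows that

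$$|f^k|+k^{-1}|\Delta(f^k)|\le C(1+kd^2)e^{-ckd^2}.$$

The right side has $L^2$ norm at most $Ck^{-1/2}$. By the Cauchy–Schwarz inequality and Parseval's identity,

$$\sum_\nu|f_{k,\nu}|\le\Big(\sum_\nu(1+\|\nu\|_2^2/k)^{-2}\Big)^{1/2}\|f^k-k^{-1}\Delta(f^k)\|_{L^2}\le C.$$

Thus there is a stability pair depending only on $\omega$, and Theorems 4.1 and 4.2 apply. □

The interval $0<\omega<2$ is maximal, since $1-\omega$ is an eigenvalue of $J_j$. The next example shows that the logarithm in Theorem 4.1 is needed for general H–matrices.

**Example 5.2.** Fix $1<\omega<2$ and take $\mu=0$. We construct M–matrices with $\sigma=\rho\to1$ and a common stability pair $(\delta,3)$, for which (3.1) diverges although all $q(l,j)$ exceed a fixed positive multiple of $\ln(1/(1-\sigma))$.

Choose $0<\delta\le1$, $\gamma<1$ and an integer $m\ge3$ such that, with $\varepsilon=1/m$,

$$|1-w|+4\varepsilon|w|\le\gamma\qquad\text{for }|w-\omega|\le\delta\omega.$$

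Let $k\ge4/(\omega-1)$ be an integer. Let $S$ be the stochastic matrix indexed by $0,\dots,k$ whose nonzero entries are

$$S_{i,0}=1-\varepsilon,\qquad S_{i,\min\{i+1,k\}}=\varepsilon.$$

Its stationary distribution $\pi$ has $\pi_0=1-\varepsilon$ and $\pi_k=\varepsilon^k$. Let $U=(\mathbf 1\mathbf 1^T-I)/(m-1)$ be of order $m$, and put

$$A=I-\rho\,S\otimes U,\qquad0<\rho<1.$$

Then $D=I$, and (2.1) holds with $z=\mathbf 1$ and $\sigma=\rho$.

The projector $\Pi=(\mathbf 1\pi^T)\otimes(\mathbf 1\mathbf 1^T/m)$ satisfies $\Pi(S\otimes U)=(S\otimes U)\Pi=\Pi$ and $\|S\otimes U-\Pi\|\le4\varepsilon$. Decomposing with respect to $\Pi$ and $I-\Pi$, we get

$$\|J_j(w)^s-(1-w(1-\rho))^s\Pi\|\le2\gamma^s,\qquad s\ge0.\tag{5.1}$$

This also holds for $\rho=1$. Since $|1-w(1-\rho)|\le1$, it shows that $(\delta,3)$ is a stability pair.

Assign the blocks with indices $\{0\}$, $\{1,\dots,k-1\}$ and $\{k\}$ to three processors. Let them always perform $k+1$, $s$ and $s'$ local iterations, respectively, where $s'\ge s\ge k+1$. The vectors $x\otimes\mathbf 1$ form an invariant subspace. On it, $J_j$ acts as $T_\rho=(1-\omega)I+\omega\rho S$, and the global iteration matrix acts as a matrix $H$ of order $k+1$.

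We compare $H$ with the matrix $H_0$ whose row $0$ is that of $T_1^{k+1}$, whose rows $1,\dots,k-1$ equal $\pi^T$, and whose last row is zero. We have $(S^i)_{00}=1-\varepsilon$ for $i\ge1$. Also, $(S^i)_{0k}$ is zero for $i<k$ and equals $\varepsilon^k$ for $i\ge k$. The binomial formula therefore gives

$$t_0:=(T_1^{k+1})_{00}=1-\varepsilon+\varepsilon(1-\omega)^{k+1},$$

$$t_k:=(T_1^{k+1})_{0k}=-(\omega\varepsilon)^k\big(k(\omega-1)-1\big)\le-3\varepsilon^k.$$

The range of $H_0$ consists of vectors of the form $(a,c,\dots,c,0)^T$. Restricting to these vectors, we find

$$\det(I-H_0)=\det\begin{pmatrix}1-t_0&-(1-t_0-t_k)\\-\pi_0&\pi_0+\pi_k\end{pmatrix}=(1-t_0)\pi_k+\pi_0t_k\le-\varepsilon^k.$$

Telescoping gives $\|T_\rho^{k+1}-T_1^{k+1}\|\le18(k+1)(1-\rho)$. Together with (5.1), this shows that for $s'$ large enough,

$$\|H-H_0\|\le18s(1-\rho)+2\gamma^s.$$

The rows of $I-H$ and $I-H_0$ have absolute sums at most four. Their determinants therefore differ by at most $(k+1)4^k\|H-H_0\|$.

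Now take $s=Ck$ and $1-\rho=e^{-Ck}$, where $C$ is a sufficiently large integer depending only on $m$ and $\gamma$. Then $\det(I-H)<0$, so $H$ has a real eigenvalue greater than one. The iteration diverges for some initial vectors, although

$$q(l,j)>k=C^{-1}\ln\frac1{1-\sigma}\qquad\text{for all }l,j.$$

**Example 5.3.** The bound on $\mu$ in Theorem 4.1 cannot be replaced by a constant greater than one. Fix $1<\mu<2$ and $0<\omega<2$, and let

$$A=\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix},\qquad L_1=L_2=\begin{pmatrix}0&0\\\rho&0\end{pmatrix},$$

with $z=\mathbf 1$ and $\sigma=\rho$. Then

$$K_j=\begin{pmatrix}0&\rho\\(1-\mu)\rho&\mu\rho^2\end{pmatrix}.$$

As $\rho$ increases to one, the eigenvalues $k_1,k_2$ of $K_j$ tend to $1$ and $\mu-1$. They satisfy $(1-k_1)(1-k_2)=1-\rho^2$. Hence, for $\rho$ near one, $0<k_2<k_1<1$ and $1-k_1=O(1-\rho)$, and the spectral projectors are bounded. The powers of $J_j(w)$ are then uniformly bounded for $|1-w|\le1$, so there is a stability pair independent of $\rho$.

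With $\lambda_i=1-\omega(1-k_i)$ we have

$$(J_j^q)_{22}=\frac{k_1\lambda_1^q-k_2\lambda_2^q}{k_1-k_2}.$$

Here $k_1/(k_1-k_2)\to1/(2-\mu)>1$, $\lambda_1=1-O(1-\rho)$, and $|\lambda_2|$ tends to a limit less than one. Thus $(J_j^q)_{22}>1$ for $q=\lceil c/(1-\rho)\rceil$, if $c>0$ is a small constant and $\rho$ is close enough to one.

Take $E_1=\operatorname{diag}(1,0)$, $E_2=\operatorname{diag}(0,1)$, $q(l,2)=q$ and $q(l,1)=q'$. As $q'\to\infty$, the iteration matrix tends to $E_2J_2^q$, which has the eigenvalue $(J_2^q)_{22}>1$. So (3.1) diverges for large $q'$ and some initial vectors. For fixed $1<\mu<2$, and in particular for the overrelaxed SOR method, any general threshold must therefore be at least of order $1/(1-\rho)$.
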